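# When is chaining the best distribution-free design? A threshold in the partial expectation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether the long chain minimizes worst-case expected lost sales among all flexibility structures with at most $2n$ arcs, connected or not. The system has $n$ unit-capacity plants and $n$ products. Demands are independent, with mean 1, support in $[0,2]$, and partial expectation $\mathbb E[(D_j-1)^+]$ at most $\gamma$. We prove that there is a threshold $\gamma^*$ between $0.186$ and $0.2$ such that the long chain is asymptotically optimal, as $n\to\infty$, if and only if $\gamma\ge\gamma^*$. For $\gamma\ge1/4$ it is exactly optimal whenever $n\ge12$. As $\gamma\to0$, the optimal worst-case loss per product in large systems is $\sqrt2\,\gamma^{3/2}+O(\gamma^2)$, against $\gamma/2$ for the long chain.

*Keywords:* Process flexibility, distributionally robust design, long chain, correlation inequalities, expanders

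## 1. Introduction

A manufacturer usually has to decide which plants can make which products before it knows the distribution of demand. The standard advice, due to Jordan and Graves [1], is to build a long chain: give each plant two products, so that the plants and products form a single cycle. Bidkhori, Simchi-Levi and Wei [2] evaluated this advice when only the mean, the range and a partial expectation of each demand are known. For independent demands with mean 1, range $[0,2]$ and $\mathbb E[(D_j-1)^+]\le\gamma$, they showed that a large long chain loses $\gamma/2$ per product in the worst case. A system without flexibility loses $\gamma$. Thus the chain removes half of the worst-case loss, whatever the value of $\gamma$.

The objective of this paper is to decide whether one half is the most that the chain's $2n$ arcs can remove. For the same class of demands, we show that the answer does depend on $\gamma$.

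- For $\gamma\ge1/5$, no structure with at most $2n$ arcs loses less than $\gamma/2$ per product. The long chain is then exactly optimal under an explicit condition, which holds for all $\gamma\ge1/4$ and $n\ge12$ (Theorem 1 and Corollary 1).
- In large systems there is a single threshold $\gamma^*\in[0.186,\,0.2]$. The long chain is asymptotically optimal at and above it. Below it, the chain is beaten by a margin proportional to $n$ (Theorem 2).
- As $\gamma\to0$, the optimal loss per product in large systems is $\sqrt2\,\gamma^{3/2}+O(\gamma^2)$. The long chain therefore loses an unbounded multiple of the optimum (Theorem 3).

We do not determine the exact value of $\gamma^*$, and we do not treat other demand ranges or unbalanced systems.

### 1.1. Literature Review

The performance of the long chain has been analyzed for large systems in [3], for finite systems in [4], and under moment information in [5]. In particular, [4] proves that under exchangeable demand the long chain is the best structure in which every node has degree two. Expanders were brought into flexibility design in [6] and [7]. Recently, [8] showed that random regular graphs attain, to leading order, the least average degree needed for a fractional loss $\epsilon$ as $\epsilon\to0$. There the degree grows as $\epsilon$ shrinks, while here the average degree stays at two.

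The closest work is that of Désir, Goyal, Wei and Zhang [9]. They prove that the long chain is optimal among *connected* structures with at most $2n$ arcs under exchangeable demand. They also give i.i.d. instances in which a disconnected structure is strictly better, and they observe that the chain is nearly optimal empirically. Our constructions build on their insight that giving up connectivity can pay. We remove the connectivity restriction when $\gamma$ is large, prove that a threshold separates the two behaviors, and find the optimal loss to leading order when $\gamma$ is small. We are not aware of earlier results of these kinds.

Our tools have several sources. The three-point worst-case distribution goes back to [10] and was applied to flexibility in [2]. The uncrossing argument of Section 3 is a standard way to obtain complement and substitute relations of the type found by Shapley [11]. We combine it with Harris's inequality [12]. The resulting bound has the form of the cavity formulas for matchings in locally tree-like graphs (see [13]), but it holds for every finite structure.

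## 2. Model and Assumptions

There are $n$ plants of capacity 1 and $n$ products. A flexibility structure $\mathscr A$ is any set of plant–product arcs. For a demand vector $\mathbf d$, the sales are

$$S(\mathbf d,\mathscr A)=\max\Big\{\sum_{(i,j)\in\mathscr A}f_{ij}\;:\;\sum_jf_{ij}\le1,\ \ \sum_if_{ij}\le d_j,\ \ f\ge0\Big\}.$$

Fix $\gamma\in(0,1/2]$ and put $\rho=1-2\gamma$. Let $\mathcal P_\gamma$ be the class of demand vectors with independent coordinates such that $0\le D_j\le2$, $\mathbb E[D_j]=1$ and $\mathbb E[(D_j-1)^+]\le\gamma$. The worst-case expected lost sales of $\mathscr A$ are

$$L_\gamma(\mathscr A)=\sup_{\mathbf D\in\mathcal P_\gamma}\big(n-\mathbb E[S(\mathbf D,\mathscr A)]\big).$$

We use two results of [2]. By their Proposition 2, the supremum is attained, for every $\mathscr A$, by i.i.d. copies of the variable $D^*_\gamma$ with

$$\mathbb P[D_\gamma^*=0]=\mathbb P[D_\gamma^*=2]=\gamma,\qquad \mathbb P[D_\gamma^*=1]=\rho .$$

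By their Proposition 3, the long chain $\mathscr C_n=\{(i,i),(i,i+1):i\in\mathbb Z/n\mathbb Z\}$, $n\ge2$, satisfies

$$L_\gamma(\mathscr C_n)=\frac{n\gamma}{2}\big(1+\rho^{\,n-1}\big).\tag{1}$$

From now on, products have independent demands distributed as $D^*_\gamma$ unless stated otherwise. Then $L_\gamma(\mathscr A)$ is a polynomial in $\gamma$, and it equals the expected idle capacity. A *dedicated pair* is a component with one plant, one product and one arc. It loses $\gamma$.

The optimal loss per product is

$$\ell(\gamma)=\inf_n\ \min_{|\mathscr A|\le2n}\frac{L_\gamma(\mathscr A)}{n}.$$

Disjoint unions show that $\min_{|\mathscr A|\le 2n}L_\gamma(\mathscr A)$ is subadditive in $n$, so the infimum is also the limit as $n\to\infty$. By (1), $\ell(\gamma)\le\gamma/2$. The long chain is *asymptotically optimal* when equality holds.

## 3. Comparing Flexibility Networks

In this section, we develop two operations. The first cuts an arc and gives upper bounds on sales. The second inserts a long path and gives good designs.

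Both act on *networks*. A network is a finite bipartite graph whose capacities $c_i$ and demands $d_j$ are independent, bounded, nonnegative integers. Its sales $S$ are defined by the same linear program, with $c_i$ in place of 1. A *pendant* is a node added with a single arc. We write $\Gamma(U)$ for the neighborhood of a set $U$.

A *cut* is a pair $X=(U,T)$, where $U$ is a set of plants and $T\supseteq\Gamma(U)$ is a set of products. By the max-flow min-cut theorem,

$$S=\min\kappa,\qquad\text{where }\ \kappa(U,T)=\sum_{i\notin U}c_i+\sum_{j\in T}d_j,\tag{2}$$

and the minimum is over all cuts. Cuts are closed under componentwise union and intersection. The function $\kappa$ is modular, meaning that $\kappa(X\cup X')+\kappa(X\cap X')=\kappa(X)+\kappa(X')$.

Attaching a pendant product of demand $a$ to plant $u$ amounts to adding $a\mathbf 1\{u\in U\}$ to $\kappa$. Attaching a pendant plant of capacity $b$ to product $v$ amounts to adding $b\mathbf 1\{v\notin T\}$.

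**Lemma 1.** *If $\kappa$ is a modular function of the cut, and $f,g$ are nondecreasing under inclusion, then*
$$\min(\kappa+f+g)+\min\kappa\le\min(\kappa+f)+\min(\kappa+g).$$

*Proof.* Let $X$ minimize $\kappa+f$ and let $X'$ minimize $\kappa+g$. Evaluate $\kappa+f+g$ at $X\cap X'$ and $\kappa$ at $X\cup X'$. $\square$

Let $e=(u,v)$ be an arc of a network $\mathcal N$, with $c_u=1$. To *cut $e$ at $(x,y)$* is to delete $e$, attach to $u$ a pendant product with Bernoulli$(y)$ demand, and attach to $v$ a pendant plant with Bernoulli$(x)$ capacity. Call the result $\mathcal N(x,y)$.

**Proposition 1.** *Let $p$ be the expected gain in the sales of $\mathcal N-e$ from attaching a pendant product of demand 1 to $u$. Let $q$ be the expected gain from attaching a pendant plant of capacity 1 to $v$. Then $p,q\in[0,1]$, and for all $x,y\in[0,1]$,*
$$\mathbb E[S(\mathcal N)]\le\mathbb E[S(\mathcal N(x,y))]-(yp+xq-pq).$$

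*Proof.* Let $\kappa$ be the cut function of $\mathcal N-e$. Put $f=\mathbf 1\{u\in U\}$ and $f'=\mathbf 1\{v\notin T\}$, and define
$$F=\min(\kappa+f)-\min\kappa,\qquad G=\min(\kappa+f')-\min\kappa .$$
These variables take values in $\{0,1\}$ and have means $p$ and $q$.

If $F=0$ or $G=0$, some minimum cut of $\mathcal N-e$ has $u\notin U$ or $v\in T$, and is therefore a cut of $\mathcal N$. In any case, $e$ carries at most one unit. Hence $S(\mathcal N)\le\min\kappa+FG$.

Raising demands and lowering capacities adds a nondecreasing function $g$ to $\kappa$. Lemma 1 applied to $(\kappa,f,g)$ shows that this cannot increase $F$. Applied to $(\kappa+f',-f',g)$, it shows that this cannot decrease $G$. Harris's inequality [12] states that an increasing and a decreasing function of independent variables have nonpositive covariance. So $\mathbb E[FG]\le pq$, and
$$\mathbb E[S(\mathcal N)]\le\mathbb E[\min\kappa]+pq .$$

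Finally, Lemma 1 applied to $(\kappa+f',f,-f')$ gives $\min(\kappa+f+f')\ge\min\kappa+F+G$. Averaging over the two pendants,
$$\mathbb E[S(\mathcal N(x,y))]\ge\mathbb E[\min\kappa]+yp+xq .$$
The last two displays give the result. $\square$

We turn to paths. For $r\ge2$, an *$r$-path* consists of products $j_1,\dots,j_r$ and unit-capacity plants $i_1,\dots,i_{r-1}$, where $i_t$ is joined to $j_t$ and $j_{t+1}$. A *shock* is a product on the path whose demand is 0 or 2.

When there is a shock, let $\xi$ and $\xi'$ indicate that the first and the last shock, respectively, have demand 2. Let $Z$ count the pairs of consecutive shocks that both have demand 0.

**Lemma 2.** *If an $r$-path has a shock, it can accept from outside up to $\xi$ units at $j_1$ and up to $\xi'$ units at $j_r$, with only $Z$ of its own plants idle. If it has no shock, it can accept nothing, or one unit at either chosen end, with none of its plants idle.*

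*Proof.* The plants between consecutive shocks $j_a$ and $j_b$ can serve either $j_a,\dots,j_{b-1}$ or $j_{a+1},\dots,j_b$. They are therefore all used unless both shocks are zeros, in which case one is idle.

The plants before the first shock $j_a$ serve $j_1,\dots,j_{a-1}$. If a unit arrives at $j_1$, they serve $j_2,\dots,j_a$ instead. The other end is symmetric. A shock of demand 2 receives at most one unit from each side, so this flow is feasible. Without shocks, the plants serve all the products but $j_1$, or all but $j_r$. $\square$

Call a pendant product with Bernoulli$(1/2)$ demand a *coin*. To *splice* two coins, attached to unit-capacity plants $u$ and $u'$, is to delete them, add an $r$-path, and join $u$ to $j_1$ and $u'$ to $j_r$. We allow $u=u'$. Splicing adds $r$ products, $r-1$ plants and $2r$ arcs in place of the coins and their arcs.

**Proposition 2.** *Splicing increases the expected idle capacity of a network by at most*
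$$\frac{\gamma r}{2}-\frac14+\varepsilon_r,$$
*where $\varepsilon_r=3\,\mathbb P[\mathrm{Bin}(r,2\gamma)\le1]$ tends to 0 as $r\to\infty$.*

*Proof.* Let $J\sim\mathrm{Bin}(r,2\gamma)$ be the number of shocks. Given $J=k\ge2$, the indicators $\xi,\xi'$ are independent Bernoulli$(1/2)$ variables and $\mathbb E[Z\mid J=k]=(k-1)/4$. By Lemma 2, the path can then take over the flow into the two coins, and the expected idle capacity increases by at most $(k-1)/4$.

Given $J\le1$, all plants of the path can be used, so the increase is at most $2\le(J-1)/4+3$. Now take expectations. $\square$

## 4. Worst-Case Design Analysis for Structures with $2n$ Arcs

### 4.1. Dispersed Demand

Our plan is to cut every arc of a structure. This leaves a union of stars, which can be examined one at a time. We use only three values of $x$ and three values of $y$, with the following prices:

$$\alpha(0)=0,\quad\alpha(\tfrac12)=\tfrac18,\quad\alpha(\tfrac34)=\tfrac14;\qquad\quad\beta(\tfrac14)=0,\quad\beta(\tfrac12)=\tfrac18,\quad\beta(1)=\tfrac12 .$$

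**Lemma 3.** *For all $p,q\in[0,1]$ there are $x\in\{\frac14,\frac12,1\}$ and $y\in\{0,\frac12,\frac34\}$ with*
$$yp+xq-pq\ge\alpha(y)+\beta(x).$$
*If $p=1$, we may take $x=1$.*

*Proof.* For $p$ in $[0,\frac14]$, $[\frac14,\frac12]$ and $[\frac12,1]$, take $y=0$, $\frac12$ and $\frac34$, respectively. We need
$$\max_x\,(xq-\beta(x))\ge pq-yp+\alpha(y).$$
The right side is affine in $p$ on each interval, so it suffices to check the endpoints. At an endpoint $p\ne0$ we have $yp-\alpha(y)=\beta(p)$, so $x=p$ works. At $p=0$, take $x=\frac14$. $\square$

**Lemma 4.** *Let $\frac15\le\gamma\le\frac12$, $k\ge0$ and $x_1,\dots,x_k\in\{\frac14,\frac12,1\}$. Let $Y$ be a sum of independent Bernoulli$(x_i)$ variables, independent of $D^*_\gamma$. Then*
$$\mathbb E[\min(D^*_\gamma,Y)]-\sum_{i=1}^k\beta(x_i)\le\frac{1-\gamma}{2}+\frac{1+\gamma}{12}(k-2).\tag{3}$$
*If $k\ge3$ or some $x_i=1$, the two sides differ by at least $(5\gamma-1)/192$.*

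The proof is a short finite check, given in the appendix.

**Theorem 1.** *For $\frac15\le\gamma\le\frac12$, every $n$ and every structure $\mathscr A$,*
$$L_\gamma(\mathscr A)\ge\frac{n\gamma}{2}-\frac{1+\gamma}{12}\big(|\mathscr A|-2n\big).$$
*If $|\mathscr A|\le2n$ and some node has degree other than two, then*
$$L_\gamma(\mathscr A)\ge\frac{n\gamma}{2}+\frac{5\gamma-1}{192}.$$

*Proof.* Cut the arcs of $\mathscr A$ one at a time. For each arc $e$, compute $p$ and $q$ in the current network, and choose $(x_e,y_e)$ by Lemma 3. By Proposition 1, this step raises the expected sales by at least $\alpha(y_e)+\beta(x_e)$.

In the final network, each original node is adjacent only to its own pendants. Let $Y_j$ be the total capacity of the pendants at product $j$. Then

$$\mathbb E[S(\mathscr A)]\le\sum_{\text{plants }i}\Big(1-\prod_{e\ni i}(1-y_e)-\sum_{e\ni i}\alpha(y_e)\Big)+\sum_{\text{products }j}\Big(\mathbb E[\min(D_j,Y_j)]-\sum_{e\ni j}\beta(x_e)\Big).$$

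Since $1-y=2^{-8\alpha(y)}$, each plant term equals $1-2^{-k}-k/8$ for some integer $k\ge0$. It is therefore at most $1/2$. Bounding the product terms by (3) and summing proves the first claim.

For the second claim, note that $(5\gamma-1)/192\le1/128$. If $|\mathscr A|<2n$, the first claim already suffices. If $|\mathscr A|=2n$, there is a product of degree at least three or a plant of degree at most one. There are three cases.

- A product of degree at least three has the required slack in (3).
- A plant of degree zero has slack $1/2$.
- A plant of degree one has $p=1$ when its arc $e$ is cut. We take $x_e=1$, and its product has the required slack in (3). $\square$

**Corollary 1.** *Let $\frac15<\gamma\le\frac12$ and $n\ge2$, and suppose that $96\,n\gamma\rho^{\,n-1}<5\gamma-1$. Then $\mathscr C_n$ minimizes $L_\gamma$ among all structures with at most $2n$ arcs. If $\gamma<\frac12$, it is the only minimizer up to relabeling. The condition holds whenever $\gamma\ge\frac14$ and $n\ge12$.*

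*Proof.* By (1) and Theorem 1, every structure with a node of degree other than two is strictly worse than $\mathscr C_n$. The remaining structures are disjoint unions of long chains. By (1), none of them is better than $\mathscr C_n$, and when $\rho>0$ a union of two or more is strictly worse.

For $\gamma\ge\frac14$ and $n\ge12$, we have $96n\gamma\rho^{n-1}\le48n2^{-n}<\frac14\le5\gamma-1$. $\square$

For example, $D^*_{1/3}$ is uniform on $\{0,1,2\}$. Under this demand and for $n\ge12$, no other structure with at most $2n$ arcs has expected sales as high as the long chain.

### 4.2. The Threshold

We next show that the constant $1/5$ cannot be lowered much. The design we use is a string of long chains with one arc from each to the next. Dedicated pairs pay for these extra arcs.

**Proposition 3.** *If $\gamma<(\sqrt{33}-5)/4=0.1861\ldots$, then $\ell(\gamma)<\gamma/2$.*

*Proof.* For $k=1,\dots,K$, take a product $v_k$ and two unit-capacity plants $u_k,w_k$. Join both plants to $v_k$ and attach a coin to each. For $k<K$, also join $u_k$ to $v_{k+1}$.

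Operate this network as follows. Each plant first serves its coin. Let $b_k$ indicate that $w_k$ is then still free. Product $v_k$ is offered $b_k+z_{k-1}$ units, where $z_0=0$. If $u_k$ is free, it serves $v_k$ when some demand remains there, and otherwise offers its unit to $v_{k+1}$. Let $z_k$ indicate this last event.

The variables $b_k$, $z_{k-1}$, the demand $D_k$ of $v_k$, and the coin of $u_k$ are independent. So $\pi_k=\mathbb P[z_k=1]$ satisfies
$$\pi_k=\tfrac12\,\mathbb P[D_k\le b_k+z_{k-1}]=\frac14+\frac{1-\gamma}{4}\,\pi_{k-1}.$$
By induction, $\pi_k\le1/(3+\gamma)$.

The idle capacity is $z_K+\sum_k(b_k+z_{k-1}-D_k)^+$, and the $k$th summand has mean $(\gamma+\pi_{k-1})/2$.

Now splice the coins of $u_k$ and $w_k$ for every $k$, and add $K$ dedicated pairs. The resulting structure $\mathscr A$ has $n=K(r+2)$ plants, $n$ products and $2n-1$ arcs. By Proposition 2,

$$\begin{aligned}L_\gamma(\mathscr A)-\frac{n\gamma}{2}&\le1+K\Big(\frac\gamma2+\frac1{2(3+\gamma)}+\frac{\gamma r}2-\frac14+\varepsilon_r+\gamma-\frac{(r+2)\gamma}2\Big)\\&=1+K\Big(\frac\gamma2-\frac{1+\gamma}{4(3+\gamma)}+\varepsilon_r\Big).\end{aligned}$$

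If $2\gamma^2+5\gamma-1<0$, this is negative for large $r$ and $K$. $\square$

A fixed structure that beats the long chain need not continue to do so when $\gamma$ decreases. The next proof shows that it can be rebuilt into one that does.

**Proposition 4.** *If $0<\gamma<\gamma'\le\frac12$ and $\ell(\gamma')<\gamma'/2$, then $\ell(\gamma)<\gamma/2$.*

*Proof.* Choose $\mathscr A$ with $|\mathscr A|\le2n$ and $L_{\gamma'}(\mathscr A)<n\gamma'/2$. Then $n\ge2$, so we may add arcs until $|\mathscr A|=2n$. By continuity, we may perturb $\gamma'$ so that
$$\tau=\frac{\gamma'-\gamma}{1/2-\gamma}$$
is a rational number in $(0,1)$. The law of $D^*_{\gamma'}$ is the mixture of the laws of $D^*_{1/2}$ and $D^*_\gamma$ with weights $\tau$ and $1-\tau$.

*Step 1: marking.* For a suitable $K$, take $K$ disjoint copies of $\mathscr A$ and mark some products in each. Do this so that each subset $R$ of the $n$ products is the marked set in exactly $K\tau^{|R|}(1-\tau)^{n-|R|}$ copies.

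Give the marked products demand $D^*_{1/2}$ and the others demand $D^*_\gamma$. The expected idle capacity is $KL_{\gamma'}(\mathscr A)$. Each product of $\mathscr A$ is marked in $\tau K$ copies. Hence there are $M=\tau Kn$ marked products, and their degrees sum to $2M$.

*Step 2: introducing coins.* Replace the marked products one at a time, each by a separate coin at every one of its neighbors. We claim that expected sales do not decrease.

Fix all other demands, and let $W$ be the set of neighbors of the product being replaced. For $I\subseteq W$, let $s(I)$ be the sales when the coins in $I$ have demand 1 and the other new coins have demand 0. The marked product has demand 0 or 2 with equal probability, and each plant has capacity 1. So the expected sales before the replacement are at most $(s(\emptyset)+s(W))/2$.

Lemma 1, with $f=|I\cap U|$ and $g=|(W\setminus I)\cap U|$, gives
$$s(\emptyset)+s(W)\le s(I)+s(W\setminus I).$$
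Averaging over $I$ proves the claim.

*Step 3: splicing.* Pair the $2M$ coins arbitrarily and splice each pair. We obtain a structure $\mathscr A'$ with $n'=Kn+(r-1)M$ plants, $n'$ products and $2n'$ arcs. All of its demands have law $D^*_\gamma$. By Proposition 2,

$$\begin{aligned}L_\gamma(\mathscr A')-\frac{n'\gamma}2&\le KL_{\gamma'}(\mathscr A)-\frac{Kn\gamma}2-M\Big(\frac14-\frac\gamma2\Big)+M\varepsilon_r\\&=K\Big(L_{\gamma'}(\mathscr A)-\frac{n\gamma'}2\Big)+M\varepsilon_r .\end{aligned}$$

This is negative for large $r$. $\square$

**Theorem 2.** *There is a constant $\gamma^*$ with*
$$\frac{\sqrt{33}-5}{4}\le\gamma^*\le\frac15$$
*such that $\ell(\gamma)=\gamma/2$ for $\gamma^*\le\gamma\le\frac12$, and $\ell(\gamma)<\gamma/2$ for $0<\gamma<\gamma^*$.*

*Proof.* The set $\{\gamma:\ell(\gamma)<\gamma/2\}$ is open in $(0,\frac12]$, because each $L_\gamma(\mathscr A)$ is continuous in $\gamma$. It is closed downward by Proposition 4. Proposition 3 and Theorem 1 bound its endpoint. $\square$

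The five examples in Table 1 of [2] fall on both sides of the threshold. The two uniform distributions have $\gamma=1/4$ and $\gamma=1/3$. The three normal distributions have $\gamma\approx0.04$, $0.08$ and $0.12$. Theorem 2 concerns the worst case over the corresponding classes $\mathcal P_\gamma$, rather than each of these distributions separately.

### 4.3. Concentrated Demand

When $\gamma$ is small, a dedicated pair loses only $\gamma$, and it frees one arc. That arc can be used to wire a path of $r$ products into an expander. Such a path loses about $(\gamma r)^2/2$, because it takes two zero demands to idle one of its plants. The loss per product is then about $\gamma/r+\gamma^2r/2$, whose minimum over $r$ is $\sqrt2\,\gamma^{3/2}$.

We now prove that this value is optimal and that it can be attained. The $O(\cdot)$ terms below refer to $\gamma\to0$ and have absolute constants.

**Proposition 5.** *For every $n$, every structure with at most $2n$ arcs satisfies*
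$$L_\gamma(\mathscr A)\ge n\big(\sqrt2\,\gamma^{3/2}-O(\gamma^2)\big).$$

*Proof.* Write $L=L_\gamma(\mathscr A)$. For a set $U$ of plants, let
$$h(U)=\mathbb E\Big[\Big(|U|-\sum_{j\in\Gamma(U)}D_j\Big)^+\Big].$$
By (2), $L\ge\sum_th(U_t)$ for any disjoint sets $U_1,U_2,\dots$ of plants. Indeed, in each realization we may take as $U$ the union of those sets whose positive part is nonzero.

Jensen's inequality gives $h(U)\ge(|U|-|\Gamma(U)|)^+$. Moreover, for $|U|=m\ge1$,

$$h(U)\ge m\gamma\rho^{m-1}\ \text{ if }|\Gamma(U)|\le m,\qquad h(U)\ge\tfrac12m^2\gamma^2\rho^{m-1}\ \text{ if }|\Gamma(U)|\le m+1.\tag{4}$$

To see (4), pad $\Gamma(U)$ with fictitious independent products to size $m$ or $m+1$, which can only decrease $h$. Then consider the event that exactly one demand, respectively exactly two demands, are 0 and all the others are 1.

Put
$$\mu=\sqrt2\,\gamma^{3/2}\le\gamma,\qquad s=\lceil3/\sqrt\gamma\,\rceil,\qquad\eta=\rho^{3s}=1-O(\sqrt\gamma).$$
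Let $n_0,n_1,n_2,n_3$ count the plants of degree $0$, $1$, $2$ and at least $3$. The arc budget gives $n_3\le n_1+2n_0$. Taking singletons as the sets $U_t$ gives $n_0\le L$ and $\gamma n_1\le L$.

Delete the plants of degree 0 or at least 3. Consider a component of the remaining graph, with $a$ plants of degree one, $m$ plants of degree two and $k$ products. Connectedness gives $k\le m+1$. Call the component *bare* if $a=0$ and $k=m+1$. We claim that each component contains disjoint sets of plants whose $h$-values sum to at least

$$\eta\big(\gamma a+\mu m-\gamma\mathbf 1\{\text{bare}\}\big).\tag{5}$$

Each degree-one plant that is not used otherwise forms a singleton and contributes $\gamma$. There are four cases.

- **$m\ge s$.** View the degree-two plants as the edges of a connected multigraph on the products. Partition these edges into connected pieces, each with between $s$ and $3s$ edges (Lemma 6 in the appendix). By (4), a piece with $m'$ edges contributes at least $\eta\gamma^2m'^2/2\ge\eta\mu m'$.
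- **$m<s$ and $a\ge1$.** The degree-two plants and one degree-one plant form a set of size $m+1\ge k$. It contributes at least $\eta(m+1)\gamma\ge\eta(\gamma+\mu m)$.
- **$m<s$, $a=0$ and $k\le m$.** The degree-two plants contribute at least $\eta m\gamma\ge\eta\mu m$.
- **$m<s$ and the component is bare.** They contribute at least $\eta\gamma^2m^2/2\ge\eta(\mu m-\gamma)$, by the inequality of arithmetic and geometric means.

This proves (5). If $B$ is the number of bare components, summing (5) yields
$$L\ge\eta(\gamma n_1+\mu n_2-\gamma B).\tag{6}$$

The numbers $k-a-m$ sum to $n_0+n_3$ over the components. They equal 1 for bare components and are nonpositive for all others. The negative ones have total absolute value at most $L$, by the Jensen bound. Hence
$$B\le n_0+n_3+L\le n_1+4L,\qquad n_2\ge n-3n_0-2n_1\ge n-3L-2L/\gamma .$$
Substituting into (6) gives
$$\big(\eta^{-1}+4\gamma+3\mu+2\mu/\gamma\big)L\ge\mu n .$$
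The coefficient of $L$ is $1+O(\sqrt\gamma)$. $\square$

For the construction, we need a graph whose matchings survive rare deletions. The next lemma is proved in the appendix.

**Lemma 5.** *There are constants $\delta_0,C>0$ and, for arbitrarily large $N$, 3-regular bipartite graphs $H$ with $N$ nodes per side and a perfect matching $\{(u_b,v_b)\}_{b=1}^N$, with the following property.*

*Independently for each $b$, with probability $\delta\le\delta_0$, declare $b$ dirty. If $b$ is dirty, delete the arc $(u_b,v_b)$, and delete a random subset of $\{u_b,v_b\}$ that contains each of the two nodes with the same probability. Then a maximum matching of the remaining graph $H'$ leaves unmatched, in expectation, at most $C\delta^3N+o(N)$ of the surviving nodes $u_b$, as $N\to\infty$.*

**Proposition 6.** $\ell(\gamma)\le\sqrt2\,\gamma^{3/2}+O(\gamma^2)$.

*Proof.* Let $r=\lceil\sqrt{2/\gamma}\,\rceil$, and take $H$ from Lemma 5, with the nodes $u_b$ as plants. Replace each $v_b$ by an $r$-path. Join $u_b$ to the last product of this path, and join the other two neighbors of $v_b$ to its first product. Add $N$ dedicated pairs. The result has $n=N(r+1)$ plants, $n$ products and $3N+2(r-1)N+N=2n$ arcs.

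Call $b$ dirty if its path has a shock. This has probability $\delta\le2\gamma r=O(\sqrt\gamma)$. For each dirty $b$, modify $H$ as follows:

- Delete the arc $(u_b,v_b)$.
- If $\xi'_b=1$, assign $u_b$ to its own path and delete it.
- If $\xi_b=0$, delete $v_b$.

Given that $b$ is dirty, each of the two nodes is deleted with probability $1/2$. So Lemma 5 applies for small $\gamma$.

By Lemma 2, any matching of $H'$ extends to a feasible flow. Outside the dedicated pairs, this flow idles only the unmatched plants of $H'$ and $Z_b$ plants of each path $b$. Since $\mathbb E[Z_b]\le\binom r2\gamma^2$, letting $N\to\infty$ gives
$$\ell(\gamma)\le\frac{\gamma+\binom r2\gamma^2+C\delta^3}{r+1}\le\frac{\gamma}{r}+\frac{\gamma^2r}{2}+O(\gamma^2)=\sqrt2\,\gamma^{3/2}+O(\gamma^2).\qquad\square$$

**Theorem 3.** *As $\gamma\to0$,*
$$\ell(\gamma)=\sqrt2\,\gamma^{3/2}+O(\gamma^2).$$

*Proof.* Combine Propositions 5 and 6. $\square$

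Thus, in large systems, the worst-case loss of the long chain is $(1+o(1))/\sqrt{8\gamma}$ times the optimum as $\gamma\to0$.

We can also restate the result in terms of the effectiveness ratio used in [2]. This ratio, $R(\mathscr A)$, is the gain in expected sales of $\mathscr A$ over $n$ dedicated pairs, divided by the corresponding gain of full flexibility.

**Corollary 2.** *For small $\gamma$ and all $n$ sufficiently large in terms of $\gamma$, there is a structure $\mathscr A$ with at most $2n$ arcs such that*
$$R(\mathscr A)\ge1-\sqrt{2\gamma}-O(\gamma)$$
*for every $\mathbf D\in\mathcal P_\gamma$ whose partial expectations all equal $\gamma$.*

*Proof.* Under such a demand, $n$ dedicated pairs sell exactly $n(1-\gamma)$ in expectation. The numerator of $R(\mathscr A)$ is therefore at least $n\gamma-L_\gamma(\mathscr A)$, and the denominator is at most $n\gamma$. Apply Theorem 3. $\square$

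By comparison, $R(\mathscr C_n)$ tends to $1/2$ under i.i.d. $D^*_\gamma$ demand, for every $\gamma$. For concentrated demand, the same number of arcs can therefore capture almost all of the benefit of full flexibility, rather than half of it.

## References

[1] W. Jordan, S. Graves, Principles on the benefits of manufacturing process flexibility, Management Science 41 (4) (1995) 577–594.

[2] H. Bidkhori, D. Simchi-Levi, Y. Wei, Analyzing process flexibility: A distribution-free approach with partial expectations, Operations Research Letters 44 (3) (2016) 291–296.

[3] M. C. Chou, G. A. Chua, C.-P. Teo, H. Zheng, Design for process flexibility: Efficiency of the long chain and sparse structure, Operations Research 58 (1) (2010) 43–58.

[4] D. Simchi-Levi, Y. Wei, Understanding the performance of the long chain and sparse designs in process flexibility, Operations Research 60 (5) (2012) 1125–1141.

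[5] X. Wang, J. Zhang, Process flexibility: A distribution-free bound on the performance of k-chain, Operations Research 63 (3) (2015) 555–571.

[6] M. C. Chou, G. A. Chua, C.-P. Teo, H. Zheng, Process flexibility revisited: The graph expander and its applications, Operations Research 59 (5) (2011) 1090–1105.

[7] X. Chen, J. Zhang, Y. Zhou, Optimal sparse designs for process flexibility via probabilistic expanders, Operations Research 63 (5) (2015) 1159–1176.

[8] W. Li, X. Niu, Y. Wei, J. Xu, Optimality of random regular graphs in sparse network designs, arXiv:2606.14995 (2026).

[9] A. Désir, V. Goyal, Y. Wei, J. Zhang, Sparse process flexibility designs: Is the long chain really optimal?, Operations Research 64 (2) (2016) 416–431.

[10] A. Ben-Tal, E. Hochman, More bounds on the expectation of a convex function of a random variable, Journal of Applied Probability 9 (1972) 803–812.

[11] L. S. Shapley, Complements and substitutes in the optimal assignment problem, Naval Research Logistics Quarterly 9 (1962) 45–48.

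[12] T. E. Harris, A lower bound for the critical probability in a certain percolation process, Proceedings of the Cambridge Philosophical Society 56 (1960) 13–20.

[13] C. Bordenave, M. Lelarge, J. Salez, Matchings on infinite graphs, Probability Theory and Related Fields 157 (2013) 183–208.

[14] M. Morgenstern, Existence and explicit constructions of $q+1$ regular Ramanujan graphs for every prime power $q$, Journal of Combinatorial Theory, Series B 62 (1994) 44–62.

[15] R. M. Tanner, Explicit concentrators from generalized $N$-gons, SIAM Journal on Algebraic and Discrete Methods 5 (3) (1984) 287–293.

## Appendix A. Additional Proofs

*Proof of Lemma 4.* We have
$$\mathbb E[\min(D^*_\gamma,Y)]=(1-\gamma)\,\mathbb P[Y\ge1]+\gamma\,\mathbb P[Y\ge2].$$
So both sides of (3) are affine in $\gamma$. It suffices to prove (3) at $\gamma=\frac15$ and at $\gamma=\frac12$, with slack $1/128$ at $\gamma=\frac12$ in the stated cases. Linear interpolation then gives slack $(5\gamma-1)/192$.

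At $\gamma=\frac12$, the right side of (3) is $k/8$. The left side is
$$\sum_i\Big(\frac{x_i}2-\beta(x_i)\Big)-\frac12\mathbb E[(Y-2)^+]=\frac k8-\frac{|\{i:x_i=1\}|}8-\frac12\mathbb E[(Y-2)^+].$$
If $k\ge3$, then $\mathbb P[Y\ge3]\ge1/64$. This proves both assertions at $\gamma=\frac12$.

At $\gamma=\frac15$, inequality (3) says that
$$V:=\mathbb E[\min(D^*_\gamma,Y)]-\sum_i\Big(\beta(x_i)+\frac1{10}\Big)\le\frac15 .$$
Let $w=\mathbb P[D^*_\gamma>Y]$. Appending $\frac14$, $\frac12$ or $1$ to the list $(x_i)$ changes $V$ by $\frac w4-\frac1{10}$, $\frac w2-\frac9{40}$ or $w-\frac35$, respectively. It does not increase $w$. So once $w\le\frac25$, appending further entries cannot increase $V$. Direct computation gives the following values.

| List $(x_i)$ | $V$ | $w$ |
|---|---|---|
| empty | $0$ | $4/5$ |
| $1/4$ | $1/10$ | $13/20$ |
| $1/4,\ 1/4$ | $13/80$ | $21/40$ |
| $1/4,\ 1/4,\ 1/4$ | $31/160$ | $27/64$ |
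| $1/2$ | $7/40$ | $1/2$ |
| $1/4,\ 1/4,\ 1/4,\ 1/4$ | $51/256$ | $27/80$ |
| $1/2,\ 1/4$ | $1/5$ | $2/5$ |
| $1/2,\ 1/2$ | $1/5$ | $3/10$ |
| $1$ | $1/5$ | $1/5$ |

All rows have $V\le\frac15$, and the last four have $w\le\frac25$. Up to order, every list that is not in the table contains one of the last four. $\square$

*Proof of Lemma 5.* By [14], there are arbitrarily large connected 3-regular bipartite graphs with girth greater than 52 and second eigenvalue at most $2\sqrt2$. (Pass to the bipartite double cover if necessary.) Let $H$ be one of them. Being regular and bipartite, it has a perfect matching.

For a set $X$ of $k$ nodes on one side, Tanner's bound [15] gives $|\Gamma_H(X)|\ge9k/(8+k/N)$. We deduce that
$$|\Gamma_H(X)|\ge\max\{27k/26,\ k+2\}\qquad\text{for }1\le k\le2N/3.\tag{7}$$
The first term is immediate, and it implies the second when $k>26$. When $k\le26$, the $3k$ arcs at $X$ form a forest, so $|\Gamma_H(X)|\ge2k+1\ge k+2$.

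For a set $X$ on one side of $H'$, put $\operatorname{def}(X)=|X|-|\Gamma_{H'}(X)|$. Let $\Phi$ be the largest value of $\operatorname{def}(X)$ over such sets with $|X|\le2N/3$.

*Step 1: bounding $\Phi$.* A *cluster* is a set of nodes on one side that is connected under the relation of sharing a neighbor in $H$. This relation has maximum degree at most 6. A cluster of size $k$ is traced by a walk of length $2k-2$, so there are at most $2N\cdot36^k$ such clusters.

Every set on one side splits into clusters with disjoint neighborhoods. Hence $\Phi$ is at most the total size of the clusters that lie in $H'$, have at most $2N/3$ nodes, and have positive deficiency.

Suppose that $X$ is such a cluster, of size $k$. By (7), at least $\max\{3,k/26\}$ nodes of $\Gamma_H(X)$ lie outside $\Gamma_{H'}(X)$. Each of them has a dirty index, and these indices are distinct. Since $|\Gamma_H(X)|\le3k$, this event has probability at most $8^k\delta^{\max\{3,k/26\}}$. Therefore
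$$\mathbb E[\Phi]\le2N\sum_{k\ge1}k\,288^k\,\delta^{\max\{3,k/26\}}\le C\delta^3N,$$
provided that $\delta\le\delta_0$ and $\delta_0<1/3$ is small enough.

*Step 2: reduction to $\Phi$.* Let $P$ and $Q$ be the sets of surviving nodes $u_b$ and $v_b$, respectively. By the deficiency form of Hall's theorem, a maximum matching leaves $\operatorname{def}(U)$ nodes of $P$ unmatched, for some $U\subseteq P$.

Put $T=Q\setminus\Gamma_{H'}(U)$. Then $\Gamma_{H'}(T)\subseteq P\setminus U$, so
$$\operatorname{def}(U)\le\operatorname{def}(T)+|P|-|Q| .$$

If $u_b\in U$ and $v_b\in T$, then $b$ is dirty. So $|U|+|T|$ is at most $N$ plus the number of dirty indices. With probability $1-o(1)$, at most $N/3$ indices are dirty. In that case one of $U$ and $T$ has size at most $2N/3$, and
$$\operatorname{def}(U)\le\Phi+\big||P|-|Q|\big| .$$

Finally, $|P|-|Q|$ is a sum of $N$ independent mean-zero terms in $[-1,1]$, so its expected absolute value is at most $\sqrt N$. Together with $\operatorname{def}(U)\le N$, this gives $\mathbb E[\operatorname{def}(U)]\le C\delta^3N+o(N)$. $\square$

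The last lemma is a standard decomposition, included for completeness.

**Lemma 6.** *The edges of a connected multigraph with at least $s\ge1$ edges can be partitioned into connected pieces, each with between $s$ and $3s$ edges.*

*Proof.* Fix a rooted spanning tree. Detach one end of each non-tree edge, turning that end into a new leaf. This produces a tree with the same edges, and connected pieces of this tree are connected in the original multigraph.

While at least $3s$ edges remain, choose a lowest vertex with at least $s$ edges below it. Each branch at this vertex has at most $s$ edges, so some union of its branches has between $s$ and $2s-1$ edges. Remove this union as a piece. The remainder is connected and has more than $s$ edges. When fewer than $3s$ edges remain, they form the last piece. $\square$
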